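# A hybrid semismooth quasi-Newton method for arbitrary compact initial errors, with the optimal superlinear exponent under polynomial decay

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid semismooth quasi-Newton method of Mannel and Rund converges locally q-superlinearly if the error of the initial Hessian approximation is small and compact. We add a safeguard that acts finitely often and show, under their assumptions on the problem, that the smallness can be dropped. We then add occasional Broyden updates in selected directions and bound the error by products of approximation numbers of the initial Hessian error, or rather of any majorant that tends to zero at most exponentially fast. This bound requires a mild condition on the norms and either semismoothness of positive order or inner steps that evaluate no gradients. If the approximation numbers are $O(j^{-\alpha})$, the error after $N$ gradient evaluations is at most $N^{-(\alpha-o(1))N}$. No deterministic method has a better worst-case exponent. For the other majorants, the number of evaluations is optimal within a factor $3+o(1)$. These results are local and do not require convexity. For sparse control of the heat equation, a restarted variant converges from every starting point and, with a suitable choice of norm, attains any prescribed exponent below two.

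**Keywords** Semismooth Newton methods · Broyden's method · superlinear convergence · approximation numbers · nonsmooth optimal control

**Mathematics Subject Classification** 49M15 · 47B06 · 90C53 · 90C60

## 1 Introduction

We study how many evaluations of $\nabla\hat f$ are needed to solve

$$\min_{u\in U}\ \hat f(u)+\frac\gamma2\|u\|_U^2+\varphi(u) \tag{P}$$

to high accuracy. The space $U$ is a Hilbert space, $\gamma$ is positive, $\hat f$ is smooth, and $\varphi$ is convex. In optimal control, $\varphi$ models bounds and sparsity, and each gradient of $\hat f$ costs a state solve and an adjoint solve.

Mannel and Rund [8, 9] apply a semismooth Newton method to the optimality condition of (P) and replace the Hessian of $\hat f$ by Broyden approximations $B_k$. They assume that $\nabla\hat f$ maps into a Banach space $Q\hookrightarrow U$ on which the proximal map is semismooth. Let $A$ be the Hessian of $\hat f$ at the solution. Their main result [8, Theorem 1] gives local linear convergence if $B_0-A\in\mathcal L(U,Q)$ is small, and q-superlinear convergence if it is also compact. It provides no superlinear rate. In general it also does not cover $B_0=0$, the default for the Broyden update in their experiments.

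We modify the method and obtain the following results under the same assumptions on (P).

- Local q-superlinear convergence holds whenever $B_0-A$ is compact, whatever its norm. After finitely many corrections, the iteration is that of [8], with one gradient and one linear system per step.
- Additional updates, which we call deflation, yield an explicit rate. If the approximation numbers of $B_0-A$ are $O(j^{-\alpha})$, the error after $N$ gradients is at most $N^{-(\alpha-o(1))N}$, and $\alpha$ need not be known. Other decay laws, up to exponential ones, are covered too. Here $U$ must be norming for $Q$ (Definition 2). Unless the semismoothness has positive order, each iteration must also solve several linear systems, which involve no further gradients.
- The exponent $\alpha$ is optimal among deterministic methods. An example shows that the rate fails without deflation.

For smooth equations in Hilbert space, the role of compactness in Broyden's method is classical [3, 5], and Griewank [3] relates the speed of convergence to the singular values of the initial error. Bounds of this kind are also classical for Krylov methods on linear equations [10, 17]. Newton–Krylov methods inherit them for each linear system, but their outer rate depends on the modulus of semismoothness. The globalized semismooth Newton methods in [1, 15] use second derivatives.

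In finite dimensions, Broyden's method has bounds of the form $(C/\sqrt k)^k$ [7]. Specially chosen update directions give faster, dimension-dependent rates for smooth strongly convex problems [6, 13]. For composite problems in $\mathbb R^n$, globalized normal map methods with Hessian approximations are analyzed in [12, 18], and explicit rates for regularized proximal SR1 methods are given in [16]. These results do not apply in the two-norm setting of [8], where we know of no earlier explicit superlinear rate for a quasi-Newton method.

We borrow three ideas. Applying the transposed error to a residual comes from adjoint Broyden methods [4]. Our determinant estimate adapts the analysis of greedy algorithms by DeVore, Petrova and Wojtaszczyk [2, Lemma 2.1]. The lower bound uses the resisting oracle technique of Nemirovski and Yudin [11].

Section 2 collects notation and a lemma on Broyden updates. Section 3 contains the algorithm, its analysis and the lower bounds. Section 4 treats the heat equation, and Section 5 concludes.

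## 2 Preliminaries

Throughout, $U$ is a real Hilbert space and $Q\hookrightarrow U$ is a Banach space. An operator norm without subscript refers to the spaces between which the operator is defined. We write $y\otimes d$ for the map $w\mapsto(d,w)_Uy$. The approximation numbers of an operator $E$ are

$$a_j(E):=\inf\{\|E-X\|:\ \operatorname{rank}X<j\},\qquad j\ge1.$$

For compact operators between Hilbert spaces they are the singular values.

For $E\in\mathcal L(U,Q)$, let $E^*$ be the adjoint of $E$ regarded as an operator on $U$. With $\|g\|_*:=\sup\{(g,q)_U:\|q\|_Q\le1\}$ we have

$$\|E^*g\|_U\le\|E\|\,\|g\|_*\qquad\text{for all } g\in U. \tag{1}$$

For $X\in\mathcal L(U,Q)$ and $Y\in\mathcal L(Q,U)$, or vice versa, $XY+\gamma I$ is invertible if and only if $YX+\gamma I$ is, and then

$$\gamma(XY+\gamma I)^{-1}=I-X(YX+\gamma I)^{-1}Y. \tag{2}$$

**Definition 1** (cf. [14]) Let $G:Q\to U$ be continuous and let $\partial G:Q\rightrightarrows\mathcal L(Q,U)$ have nonempty values. We call $G$ *semismooth* at $\bar q$ if there is a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\to0$ such that

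$$\|G(q)-G(\bar q)-M(q-\bar q)\|_U\le\omega(\|q-\bar q\|_Q)\,\|q-\bar q\|_Q \tag{3}$$

for all $q$ near $\bar q$ and all $M\in\partial G(q)$. The semismoothness has *positive order* if $\omega(t)=O(t^{c})$ for some $c>0$.

**Definition 2** We call $U$ *norming* for $Q$ if for every $r\in Q$ there is $g\in U$ with

$$\|g\|_*\le1\qquad\text{and}\qquad(g,r)_U\ge\tfrac12\|r\|_Q. \tag{4}$$

This holds if the unit ball of $Q$ is relatively closed in $Q$ for the norm of $U$: separate $2r/\|r\|_Q$ from the $U$-closure of that ball. In particular, it holds for reflexive $Q$, and for $Q=L^\infty$ or $Q=C$ with $U=L^2$ on a compact interval.

The following lemma is a quantitative form of a standard argument for Broyden's method, cf. [5].

**Lemma 1** *Consider a finite or infinite recursion in $\mathcal L(U,Q)$,*

$$W_{i+1}=W_i+(\xi_i-W_id_i)\otimes d_i,\qquad \xi_i\in Q,\quad\|d_i\|_U\in\{0,1\}. \tag{5}$$

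*Let $T_0:=I$, $T_{i+1}:=T_i(I-d_i\otimes d_i)$ and $v_i:=T_id_i$.*

1) *We have $\|W_i-W_0T_i\|\le\sum_{j<i}\|\xi_j\|_Q$, and $\sum_i(v_i,w)_U^2\le\|w\|_U^2$ for all $w\in U$.*
2) *For each compact $K\in\mathcal L(U,Q)$ and $t>0$ there is an integer $n(K,t)$, with $n(0,t)=0$, such that the following holds. If $\|W_0-K\|+\sum_i\|\xi_i\|_Q\le t/2$, then $\|W_id_i\|_Q\ge t$ for at most $n(K,t)$ indices.*
3) *If the recursion is infinite, $W_0$ is compact and $\sum_i\|\xi_i\|_Q<\infty$, then $\|W_id_i\|_Q\to0$.*

*Proof* We have $W_{i+1}=W_i(I-d_i\otimes d_i)+\xi_i\otimes d_i$, where $I-d_i\otimes d_i$ is an orthogonal projection. This gives the first claim in 1). The second follows by summing $\|T_{i+1}^*w\|_U^2=\|T_i^*w\|_U^2-(v_i,w)_U^2$.

For 2), choose an orthogonal projection $P$ of finite rank with $\|K(I-P)\|\le t/4$. It exists because $K$ maps orthonormal sequences to null sequences. By 1),

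$$\|W_id_i\|_Q\le\tfrac34t+\|K\|\,\|Pv_i\|_U,\qquad\sum_i\|Pv_i\|_U^2\le\operatorname{rank}P.$$

Hence $n(K,t):=\lceil16\|K\|^2t^{-2}\operatorname{rank}P\rceil$ suffices.

For 3), fix $t>0$ and choose $i_0$ with $\sum_{i\ge i_0}\|\xi_i\|_Q\le t/2$. Apply 2) to the recursion started at $i_0$, with the compact operator $K=W_{i_0}$. ∎

## 3 Problem setting, algorithm, and convergence results

We first state the assumptions and the method. We then prove the convergence results and examine their sharpness.

### 3.1 Problem setting and algorithm

Write $F:=\nabla\hat f$ and

$$G(q):=\operatorname*{argmin}_{u\in U}\Big[\tfrac12\|u-q\|_U^2+\tfrac1\gamma\varphi(u)\Big],\qquad H(q):=F(G(q))+\gamma q.$$

The next assumption restates [8, Assumption 1].

**Assumption 1**

1) *The function $\varphi:U\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $\bar u$ is a local solution of (P).*
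2) *The function $\hat f$ is continuously differentiable, $F(U)\subset Q$, and $F:U\to Q$ has a locally Hölder continuous derivative. We set $A:=F'(\bar u)$.*
3) *The map $G:Q\to U$ is semismooth at $\bar q:=-F(\bar u)/\gamma$.*
4) *For $q$ near $\bar q$ and $M\in\partial G(q)$, the operator $AM+\gamma I$ is invertible on $Q$, and $\|M\|$ and $\|(AM+\gamma I)^{-1}\|$ are uniformly bounded.*

The optimality condition for (P) gives $G(\bar q)=\bar u$ and $H(\bar q)=0$. Since $G$ is nonexpansive on $U$, conditions 2) and 3) imply

$$H(q)=(AM+\gamma I)(q-\bar q)+o(\|q-\bar q\|_Q)\quad\text{in }Q, \tag{6}$$

uniformly in $M\in\partial G(q)$. Using (2) and (6), we fix $R>0$, $L\ge1$ and $\eta\in(0,1]$ such that (3) and the following estimates hold whenever $\|q-\bar q\|_Q\le R$, $M\in\partial G(q)$ and $\|u-\bar u\|_U\le R$:

$$\begin{gathered}\|M\|,\ \|(AM+\gamma I)^{-1}\|,\ \|(MA+\gamma I)^{-1}\|\le L,\qquad\|F'(u)-A\|\le L\|u-\bar u\|_U^\eta,\\ \|G(q)-\bar u\|_U\le L\|q-\bar q\|_Q,\qquad L^{-1}\|q-\bar q\|_Q\le\|H(q)\|_Q\le L\|q-\bar q\|_Q.\end{gathered} \tag{7}$$

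The algorithm maintains an operator $B\in\mathcal L(U,Q)$ and changes it only by Broyden updates:

$$\operatorname{Update}(s,y):\qquad B\leftarrow B+\frac{(y-Bs)\otimes s}{\|s\|_U^2}.$$

For $s=0$ nothing is changed. At an iterate $q^k$, put $u^k:=G(q^k)$, $h_k:=\|H(q^k)\|_Q$ and

$$D_k(d):=\frac{\|d\|_U}{h_k}\Big[F\Big(u^k+h_k\frac d{\|d\|_U}\Big)-F(u^k)\Big],\qquad D_k(0):=0.$$

To *probe* a direction $d$ means to call $\operatorname{Update}(d,D_k(d))$.

**Algorithm 1: Safeguarded hybrid method with deflation**

*Input:* $q^0\in Q$, $B=B_0\in\mathcal L(U,Q)$, $\beta\in(0,1)$, $\tau=\tau_0>0$, and integers $\nu_k\ge1$. Step 5 is optional. It requires that $U$ is norming for $Q$, and a partition of $\{0,1,2,\dots\}$ into finite *blocks* of consecutive integers.

For $k=0,1,2,\dots$:

1. If $h_k=0$, stop.
2. Set $p^0:=q^k$. For $i=0,\dots,\nu_k-1$, choose $M_i\in\partial G(p^i)$ and proceed as follows.
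   - (a) If $\|(M_iB+\gamma I)d\|_U<\tau$ for some $d$ with $\|d\|_U=1$, probe such a $d$, halve $\tau$, and restart step 2.
   - (b) Otherwise set $p^{i+1}:=p^i-(BM_i+\gamma I)^{-1}\big[F(u^k)+B(G(p^i)-u^k)+\gamma p^i\big]$.
3. If $\|H(p^{\nu_k})\|_Q>\beta h_k$, probe $M_0(p^1-p^0)$ and restart step 2.
4. Set $q^{k+1}:=p^{\nu_k}$, $s^k:=u^{k+1}-u^k$ and $y^k:=F(u^{k+1})-F(u^k)$. Record $r^k:=(y^k-Bs^k)/\|s^k\|_U$, with $r^k:=0$ if $s^k=0$. Call $\operatorname{Update}(s^k,y^k)$.
5. *(Deflation)* If $k$ ends a block, let $r$ have the largest $Q$-norm among the $r^j$ of this block. Choose $g$ satisfying (4) and probe $B^*g-D_k(g)$.

We call the probes in steps 2(a) and 3 *corrections* of the first and second kind. An iteration costs one gradient, plus at most two for each correction or deflation. Step 2(b) needs no new gradient. If $B_0=0$, then $B$ has finite rank, so the test and the linear systems in step 2 reduce to matrix computations.

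### 3.2 Convergence results

Put $e_k:=\|q^k-\bar q\|_Q$ and $x^k:=u^k-\bar u$. The first result shows that a rejected step reveals a direction in which $B$ is inaccurate.

**Lemma 2** *Let Assumption 1 hold, and let $\Lambda,\tau_*>0$ and $\beta\in(0,1)$. There are $C\ge1$ and $\varrho,t_2>0$, with $C\varrho\le R$ and $C\omega(C\varrho)\le\frac12$, that have the following property. Let $0<e_k\le\varrho$, let $E:=B-A$ satisfy $\|E\|\le\Lambda$, and let $p^1,\dots,p^\nu$, $\nu\ge1$, be computed as in step 2(b) with $\|(M_iB+\gamma I)^{-1}\|\le1/\tau_*$ for $i<\nu$.*

1) *We have $\|p^\nu-\bar q\|_Q\le Ce_k$ and*

$$\|p^\nu-\bar q\|_Q\le C\|Ex^k\|_Q+Ce_k^{1+\eta}+\big(C\omega(Ce_k)\big)^\nu e_k. \tag{8}$$

2) *If $\|H(p^\nu)\|_Q>\beta h_k$, then $d:=M_0(p^1-p^0)$ is nonzero and $\|Ed\|_Q\ge t_2\|d\|_U$.*

*Proof* All constants and remainder terms below are uniform in $B$, $\nu$ and the $M_i$.

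**Proof of 1):** Let

$$c:=F(u^k)-F(\bar u)-Bx^k=-Ex^k+O(e_k^{1+\eta}),\qquad\zeta_i:=G(p^i)-\bar u-M_i(p^i-\bar q).$$

Since $\gamma\bar q=-F(\bar u)$, step 2(b) is equivalent to

$$(BM_i+\gamma I)(p^{i+1}-\bar q)=-c-B\zeta_i.$$

By (2) and (3), there is $C_1$ such that, as long as $\|p^i-\bar q\|_Q\le R$,

$$\|p^{i+1}-\bar q\|_Q\le C_1\|c\|_Q+C_1\omega(\|p^i-\bar q\|_Q)\|p^i-\bar q\|_Q.$$

Choose $C\ge\max\{C_1,L\}$ so that $2C_1\|c\|_Q$ is bounded both by $Ce_k$ and by $C\|Ex^k\|_Q+Ce_k^{1+\eta}$ whenever $Le_k\le R$. Then choose $\varrho$ with $C\varrho\le R$ and $C\omega(C\varrho)\le\frac12$. Induction on $i$ gives

$$\|p^i-\bar q\|_Q\le Ce_k,\qquad\|p^i-\bar q\|_Q\le2C_1\|c\|_Q+\big(C\omega(Ce_k)\big)^ie_k.$$

**Proof of 2):** The first inner step satisfies $(AM_0+\gamma I)(p^1-p^0)=-H(q^k)-Ed$. By (6) and (7),

$$\|p^1-\bar q\|_Q\le L\|Ed\|_Q+o(e_k).$$

Applying $E$ to the identity $x^k=M_0(p^1-\bar q)-d+\zeta_0$ yields

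$$\|Ex^k\|_Q\le(1+\Lambda L^2)\|Ed\|_Q+o(e_k).$$

If $\|H(p^\nu)\|_Q>\beta h_k$, then (7) and (8) give

$$\beta L^{-2}e_k\le\|p^\nu-\bar q\|_Q\le C(1+\Lambda L^2)\|Ed\|_Q+o(e_k).$$

After decreasing $\varrho$, we find that $\|Ed\|_Q$ is at least a fixed positive multiple of $e_k$. As $\|d\|_U\le L(C+1)e_k$, the claim follows. ∎

We call a run of Algorithm 1 *regular* if it has infinitely many iterations, makes finitely many corrections, and satisfies $q^k\to\bar q$. Let $\ell_k$ be the largest length of a block that meets $\{0,\dots,k-1\}$. The main result is as follows.

**Theorem 1** *Let Assumption 1 hold, and fix $\beta\in(0,1)$ and $\tau_0>0$.*

1) *For every compact $K\in\mathcal L(U,Q)$ there are $\varepsilon>0$ and an integer $n_*$ with the following property. If $\|q^0-\bar q\|_Q<\varepsilon$ and $\|B_0-A-K\|<\varepsilon$, then Algorithm 1 is well defined and makes at most $n_*$ corrections. The run stops at $\bar q$ or is regular. This holds for all $(\nu_k)$, with or without deflation.*
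2) *If $B_0-A$ is compact, then every regular run converges q-superlinearly in $Q$.*
3) *Let $a_j(B_0-A)\le b_j$ for all $j$, where $(b_j)$ is a positive nonincreasing null sequence with $\liminf_jb_j^{1/j}>0$. Let $U$ be norming for $Q$, and use deflation with $\ell_k=o(k)$. Suppose that $\nu_k\ge k$ for all $k$, or that the semismoothness has positive order. Then every regular run satisfies, for each $\vartheta\in(0,1)$ and all sufficiently large $k$,*

$$\|q^k-\bar q\|_Q\le\prod_{1\le j\le(1-\vartheta)k/\ell_k}b_j^{\,\ell_k}. \tag{9}$$

*Proof* A call of $\operatorname{Update}(s,y)$ changes $B-A$ according to (5), with $d=s/\|s\|_U$ and $\xi=(y-As)/\|s\|_U$. For $s=0$ we take $d=0$ and $\xi=0$.

Suppose that $2L^3e_k\le R$ and, for the update in step 4, that $e_{k+1}\le L^2e_k$. Then all differences of $F$ used for updates in iteration $k$ are taken along segments within distance $2L^3e_k$ of $\bar u$. On these segments $\|F'-A\|\le\delta_k$, and hence

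$$\|\xi\|_Q\le\delta_k,\qquad\text{where }\ \delta_k:=C_0e_k^\eta,\quad C_0:=L(2L^3)^\eta. \tag{10}$$

**Proof of 1):** Let $t_1:=1/(2L^2)$, let $n_0\ge0$ be the least integer with $2^{-n_0}\tau_0\le1/(2L)$, and put $n_1:=n_0+n(K,t_1)$. Lemma 2 with $\Lambda:=\|K\|+1$ and $\tau_*:=2^{-n_1}\tau_0$ provides $\varrho$ and $t_2$. Put

$$n_2:=n(K,t_2),\qquad n_*:=n_1+n_2,\qquad\bar\delta:=\tfrac12\min\{t_1,t_2\}.$$

Choose $\varepsilon$ such that $L^2\varepsilon\le\min\{\varrho,R/(2L^3)\}$ and

$$\varepsilon+C_0(L^2\varepsilon)^\eta\Big(n_*+1+\frac2{1-\beta^\eta}\Big)\le\bar\delta. \tag{11}$$

We prove by induction over the updates that there are at most $n_1$ corrections of the first kind and $n_2$ of the second kind, and that the iterates satisfy $e_j\le L^2\beta^{j-i}e_i$ for $i\le j$.

Assume this up to the current stage. Each iteration contains at most two updates that are not corrections. So (10) and (11) give

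$$\|B_0-A-K\|+\sum\|\xi\|_Q\le\bar\delta, \tag{12}$$

where the sum runs over the updates made so far and may include one further correction. By Lemma 1, $B-A=KT+V$ with $\|T\|\le1$ and $\|V\|\le\bar\delta$. In particular $\|B-A\|\le\Lambda$. Also $\tau\ge\tau_*$.

Suppose that $\|p^i-\bar q\|_Q\le R$, which holds for $i=0$. Since $\|M_iV\|\le1/(4L)$, the operator $M_i(A+V)+\gamma I$ is invertible. Its compact perturbation $M_iB+\gamma I$ is therefore Fredholm of index zero. If step 2(a) makes no correction, this operator is bounded below by $\tau_*$, so it has an inverse of norm at most $1/\tau_*$. Then $p^{i+1}$ is well defined by (2), and $\|p^{i+1}-\bar q\|_Q\le R$ by Lemma 2.

Every correction of the first kind after the first $n_0$ has $\tau\le1/(2L)$. Its direction satisfies

$$\frac1L\le\|(M_iA+\gamma I)d\|_U\le\frac1{2L}+L\|(B-A)d\|_Q,$$

so $\|(B-A)d\|_Q\ge t_1$. By Lemma 2, the normalized direction of every correction of the second kind satisfies $\|(B-A)d\|_Q\ge t_2$. If the next update is a correction, (12) and Lemma 1, part 2), thus show that the bounds $n_1$ and $n_2$ remain valid.

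If a step is accepted, then $e_{k+1}\le R$, and (7) gives $e_{k+1}\le Lh_{k+1}\le L^2\beta^{k+1-i}e_i$ for $i\le k$. A deflation changes neither the counts nor the iterates. This completes the induction and proves 1).

**Proof of 2):** Let $B_k$ be the operator at the start of iteration $k$, and let $E_k:=B_k-A$. In a regular run there is $k_0$ such that for $k\ge k_0$ no corrections occur, (10) holds, and

$$e_{k+j}\le L^2\beta^je_k\qquad\text{for all }j\ge0. \tag{13}$$

The norms of the vectors $\xi$ are therefore summable. By Lemma 1, the operators $E_k$ are uniformly bounded, and $\|W_id_i\|_Q\to0$ along the sequence of all updates. In view of (5),

$$\|E_{k+1}-E_k\|\to0\qquad\text{and}\qquad\|E_ks^k\|_Q=o(e_k). \tag{14}$$

For fixed $J\ge1$, write

$$E_kx^k=E_kx^{k+J}-\sum_{j=k}^{k+J-1}\big[E_js^j+(E_k-E_j)s^j\big].$$

The sum is $o(e_k)$ by (13) and (14). The first term has norm at most $L^3\beta^Je_k\sup_j\|E_j\|$. Since $J$ is arbitrary,

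$$\|E_kx^k\|_Q=o(e_k). \tag{15}$$

As $\tau$ is eventually constant, Lemma 2 applies for all large $k$. Now (8) and (15) give $e_{k+1}=o(e_k)$.

**Proof of 3):** The operator $E_0$ is compact, so part 2) applies. We proceed in four steps.

*Step 1: The residuals $r^k$ control the contraction.* Put $\theta_k:=h_{k+1}/h_k\le1$ and, for large $k$, $\kappa_k:=(C\omega(Ce_k))^{\nu_k}$. By (14) and (15),

$$\|E_kx^{k+1}\|_Q\le\|E_{k+1}x^{k+1}\|_Q+L\|E_{k+1}-E_k\|e_{k+1}=o(e_{k+1}).$$

Moreover, $\|E_ks^k\|_Q\le(\|r^k\|_Q+\delta_k)\|s^k\|_U$. Insert $x^k=x^{k+1}-s^k$ in (8) and absorb the term $o(e_{k+1})$ on the left. With (7) we obtain a constant $C_2$ such that, for large $k$,

$$\theta_k\le C_2\big(\|r^k\|_Q+\delta_k+\kappa_k\big). \tag{16}$$

Part 2) gives $\delta_k^{1/k}\to0$. Either of the two alternative hypotheses in 3) gives $\kappa_k^{1/k}\to0$. Consequently

$$\Delta_m:=2\sum_{k\ge m}(\delta_k+\kappa_k)\qquad\text{satisfies}\qquad\Delta_m^{1/m}\to0. \tag{17}$$

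*Step 2: Later residuals are almost orthogonal to $g$.* Consider a deflation in an iteration $k\ge m$, with $m$ large. Let $E$ and $E_+$ be the values of $B-A$ before and after it, and let $z:=B^*g-D_k(g)$. For $g\neq0$, the vector $Ag-D_k(g)$ is the average of $(A-F'(u))g$ over a segment on which $\|A-F'(u)\|\le\delta_k$. Hessians are self-adjoint on $U$, so (1) gives

$$\|z-E^*g\|_U=\|Ag-D_k(g)\|_U\le\delta_k.$$

This is trivially true for $g=0$. Let $d$ and $\xi$ belong to the probe of $z$. Since $(I-d\otimes d)z=0$,

$$E_+^*g=(I-d\otimes d)(E^*g-z)+(\xi,g)_U\,d.$$

Hence $\|E_+^*g\|_U\le2\delta_k$. By (5), each later update increases $\|(B-A)^*g\|_U$ by at most the $Q$-norm of its vector $\xi$. Finally, $r^j=\xi-E_jd$ with the vectors $d,\xi$ of step 4 in iteration $j$. It follows that

$$|(g,r^j)_U|\le2\sum_{i=k}^j\delta_i\le\Delta_m\qquad\text{for all }j>k. \tag{18}$$

*Step 3: A determinant estimate.* Fix $\mu:=\vartheta/7$, let $n$ be large, and put $m:=\lceil\mu n\rceil$. We claim that every set $\mathcal J$ of $n$ iteration indices from pairwise distinct blocks satisfies

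$$\prod_{k\in\mathcal J}\theta_k\le C_3^n\prod_{l=1}^{n-5m}b_l, \tag{19}$$

where $C_3$ is independent of $n$ and $\mathcal J$. For large $n$ we have

$$2n\Delta_m\le b_n\qquad\text{and}\qquad\operatorname{rank}(E_m-E_0)\le3m. \tag{20}$$

The first bound follows from (17) and $\liminf b_n^{1/n}>0$. The second holds because there are only finitely many corrections.

Discard the $m$ smallest elements of $\mathcal J$; their factors are at most one. The remaining indices $k_1<\dots<k_{n-m}$ lie in blocks that begin at or after iteration $m$. Let $\hat r_j$ and $g_j$ be the vectors chosen in step 5 for the block of $k_j$. Lemma 1, applied to the updates from iteration $m$ on, provides vectors $v_j$ with

$$\|\hat r_j+E_mv_j\|_Q\le\Delta_m,\qquad\sum_j(v_j,w)_U^2\le\|w\|_U^2\quad\text{for all }w\in U. \tag{21}$$

Define square matrices of size $n-m$ by

$$Y_{ij}:=\begin{cases}(g_i,\hat r_j)_U,&i>j,\\(g_j,\hat r_j)_U+\Delta_m,&i=j,\\0,&i<j,\end{cases}\qquad\quad Z_{ij}:=-(g_i,E_mv_j)_U.$$

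By (4), (16) and the maximality of $\|\hat r_j\|_Q$ in its block, $\theta_{k_j}\le2C_2Y_{jj}$. Thus

$$\prod_{k\in\mathcal J}\theta_k\le(2C_2)^{n-m}\det Y. \tag{22}$$

By (18) and (21), every entry of $Y-Z$ has modulus at most $2\Delta_m$. Hence $\|Y-Z\|_{\rm F}\le b_n$ in the Frobenius norm. For any $W\in\mathcal L(U,Q)$, (1) and (21) give

$$\sum_{i,j}(g_i,Wv_j)_U^2\le\sum_i\|W^*g_i\|_U^2\le n\|W\|^2. \tag{23}$$

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $Y$. For $1\le l\le n-5m$, choose $X$ of rank less than $l$ with $\|E_0-X\|\le2b_l$, and split

$$E_m=(E_m-E_0+X)+(E_0-X).$$

By (20) and (23), $Y$ is within Frobenius distance $2\sqrt n\,b_l+b_n\le3\sqrt n\,b_l$ of a matrix of rank less than $l+3m$. The Eckart–Young theorem yields

$$m\,\sigma_{l+4m}^2\le\sum_{i\ge l+3m}\sigma_i^2\le9nb_l^2,\qquad\text{so}\qquad\sigma_{l+4m}\le3\mu^{-1/2}b_l.$$

Next, (23) with $W=E_m$ shows that $\|Y\|_{\rm F}^2\le C_4n$, where $C_4:=(b_1+\sup_j\|E_j\|)^2$. By the arithmetic-geometric mean inequality,

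$$\prod_{i\le4m}\sigma_i\le\Big(\frac{C_4}{4\mu}\Big)^{2m}.$$

Since $\det Y=\prod_i\sigma_i$, these estimates and (22) prove (19).

*Step 4: Conclusion.* Take $n:=\lfloor k/\ell_k\rfloor$, which tends to infinity. Split $\{0,\dots,n\ell_k-1\}$ into its residue classes modulo $\ell_k$. Each class consists of $n$ indices from distinct blocks. So (7) and (19) give

$$e_k\le Lh_0\Big(C_3^n\,b_{n-6m}^{\,m}\Big)^{\ell_k}\prod_{l=1}^{n-6m}b_l^{\,\ell_k}.$$

Because $m\ge\mu n$ and $b_{n-6m}\to0$, the factor in front of the product is eventually at most one. Also $n-6m\ge(1-\vartheta)k/\ell_k$ for large $k$, and the factors with $l>(1-\vartheta)k/\ell_k$ are then at most one. This proves (9). ∎

*Remark 1* If $B_0-A$ is compact, part 1) applies with $K=B_0-A$. Only the radius $\varepsilon$ and the number $n_*$ depend on this operator. For $K=0$ and $\tau_0\le1/(2L)$, the proof gives $n_*=0$. With $\nu_k=1$ and no deflation, we then recover the iteration of [8] with the classical Broyden update, started from $q^0$ and $G(q^0)$. Since $e_{k+1}\le L^2\beta e_k$, any q-linear factor can be prescribed through $\beta$.

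We now count gradients. Let $\hat q_N$ be the latest iterate available after $N$ evaluations of $F$. By (7), the error of the control $G(\hat q_N)$ is eventually at most $L\|\hat q_N-\bar q\|_Q$.

**Corollary 1** *Consider a regular run under the hypotheses of Theorem 1, part 3).*

1) *If all blocks have length one, then $\|\hat q_N-\bar q\|_Q\le\prod_{j\le(1-\vartheta)N/3}b_j$ for each $\vartheta\in(0,1)$ and all large $N$.*
2) *If $a_j(B_0-A)=O(j^{-\alpha})$ with $\alpha>0$ and the $n$-th block has length $\lceil\log(n+1)\rceil$, then $\|\hat q_N-\bar q\|_Q\le N^{-(\alpha-o(1))N}$.*

*Proof* In 1), $k$ iterations need at most $3k+O(1)$ gradients, and (9) applies with $\ell_k=1$ and $\vartheta/2$. In 2), the first $k$ iterations contain $o(k)$ deflations, so they need at most $k+o(k)$ gradients. Take $b_j=cj^{-\alpha}$. Since $\ell_k=O(\log k)$, Stirling's formula shows that the logarithm of the right side of (9) is $-(1-\vartheta+o(1))\alpha k\log k$. As $\vartheta$ is arbitrary, the claim follows. ∎

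For convex problems, restarts remove the condition on the starting point as well. Suppose that $\hat f$ is convex and $F:U\to U$ is Lipschitz. The proximal gradient method with a suitable constant step size is then a contraction. From any starting point, it generates controls $w^i\to\bar u$. The *restarted method* makes attempts $i=1,2,\dots$. Attempt $i$ runs Algorithm 1 from $q^0=-F(w^i)/\gamma$ and $B_0=0$, and is abandoned at its $i$-th correction.

**Corollary 2** *Let Assumption 1 hold, let $\hat f$ be convex, let $F:U\to U$ be Lipschitz, and let $A\in\mathcal L(U,Q)$ be compact. From every starting point, the restarted method abandons only finitely many attempts. The last attempt stops at $\bar q$ or is regular. In the latter case, parts 2) and 3) of Theorem 1 and Corollary 1 apply under their respective hypotheses, with $N$ counting all gradients.*

*Proof* Every attempt is well defined, since $B$ has finite rank and $M_iB+\gamma I$ is thus Fredholm of index zero. By Theorem 1 with $K=-A$, attempt $i$ is not abandoned if $i$ is large. In the first attempt that is not abandoned, $h_k$ vanishes or tends to zero. The vector $H(q^k)$ is a subgradient at $u^k$ of the $\gamma$-strongly convex objective. Hence $\gamma\|u^k-\bar u\|_U\le\|H(q^k)\|_U$. It follows that $q^k=(H(q^k)-F(u^k))/\gamma$ reaches $\bar q$ or converges to it in $Q$. The finitely many earlier evaluations do not affect the asymptotic bounds. ∎

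### 3.3 Sharpness of the rate

Consider any deterministic method that accesses $\hat f$ through values and gradients at adaptively chosen points, and knows all other data. Let $\hat u_N$ be its output after $N$ queries.

**Theorem 2** *Let $(b_j)$ be positive and nonincreasing, and let $t>0$. Take $U=Q=\ell^2$, $\gamma=1$ and $\varphi=0$. For every such method there is a convex quadratic $\hat f$ such that Assumption 1 holds, $\|\bar u\|_U\le t$, $a_j(A)\le b_j$ for all $j$, and*

$$\|\hat u_N-\bar u\|_U\ge\frac t{1+b_1}\prod_{j=1}^{N+1}\frac{b_j}{4+2b_1}\qquad\text{for all }N\ge1. \tag{24}$$

*Proof* For $x\in\ell^2$ let

$$f_0(x):=\frac18\sum_{j\ge1}b_j(x_j-x_{j+1})^2-tx_1.$$

The terms with $j<l$ contribute an operator of rank less than $l$ to the Hessian, and the others an operator of norm at most $b_l$. Hence $a_l(\nabla^2f_0)\le b_l$.

Let $\bar x$ minimize $f_0(x)+\frac12\|x\|^2$. Then $\|\bar x\|\le t$. Taking absolute values of the components does not increase the objective, so $\bar x\ge0$ by uniqueness. The optimality conditions now give

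$$(1+b_1/4)\bar x_1\ge t,\qquad(4+b_j+b_{j+1})\bar x_{j+1}=b_j\bar x_j+b_{j+1}\bar x_{j+2}\ge b_j\bar x_j.$$

Thus $\bar x_{N+2}$ is at least the right side of (24).

We set $\hat f(u):=f_0\big(((w_j,u)_U)_j\big)$ for an orthonormal sequence $(w_j)$ that is constructed during the run. Choose any unit vector $w_1$. Once the $N$-th query point $z_N$ is named, choose $w_{N+1}$ orthogonal to $w_1,\dots,w_N$, to $z_1,\dots,z_N$, and to $\hat u_1,\dots,\hat u_{N-1}$. Then $z_N\perp w_j$ for all $j>N$. The value and the gradient at $z_N$ therefore depend only on $w_1,\dots,w_{N+1}$, so the construction is consistent.

The solution is $\bar u=\sum_j\bar x_jw_j$, and $\hat u_N\perp w_{N+2}$ gives (24). Assumption 1 holds because $G=I$ and $A$ is positive semidefinite. ∎

*Remark 2* For $b_j=j^{-\alpha}$, the right side of (24) is $N^{-(\alpha+o(1))N}$. So the exponent in Corollary 1, part 2), is optimal in the worst case. For any null sequence $(b_j)$ and $\vartheta>0$, the right side eventually exceeds $\prod_{j\le(1+\vartheta)N}b_j$. So part 1) is optimal within a factor $3+o(1)$ in the number of gradients. Constant $b_j$ shows that superlinear convergence with a bounded number of gradients per step cannot be guaranteed without compactness.

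Deflation cannot be omitted from Theorem 1, part 3), even for an arbitrarily small initial error of rank one.

**Example 1** Let $U=L^2(0,1)$, $Q=L^\infty(0,1)$, $\gamma=1$ and $\hat f=0$. Partition $(0,1)$ into intervals $I_k$, $k\ge0$, with lengths proportional to $1/((k+2)\log^2(k+2))$. For $\mu\in(0,1)$ and $t_0>0$, put

$$t_{k+1}:=\frac{\mu|I_k|}{1+\mu|I_k|}\,t_k,\qquad\psi:=\sum_kt_k\chi_{I_k},\qquad J_k:=\bigcup_{j\le k}I_j.$$

Let $\varphi$ be the indicator function of $\{u\le\psi\}$. Then $G(q)=\min\{q,\psi\}$, $H(q)=q$ and $\bar q=0$. Let $\partial G(q)$ consist of the multiplication by $\chi_{\{q\le\psi\}}$. The remainder in (3) is $\psi\chi_{\{q>\psi\}}$, so Assumption 1 holds with $\omega(t)=|\{\psi<t\}|^{1/2}$.

Run Algorithm 1 without deflation from $q^0=t_0\mathbf 1$ and $B_0=\mu\mathbf 1\otimes\mathbf 1$, with $\beta\ge\mu$ and $\tau_0\le1-\mu$. We claim that $q^k=t_k\mathbf 1$ and $B_k=\mathbf 1\otimes w_k$, where

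$$\|w_k\|_U\le\mu,\qquad\int_{J_{k-1}}w_k=0,\qquad w_k=\mu\ \text{ outside }J_{k-1}.$$

This is clear for $k=0$. If it holds for $k$, then $(w_k,\chi_{J_k})_U=\mu|I_k|$, which gives $p^1=t_{k+1}\mathbf 1$. Moreover,

$$G(p^1)-G(p^0)=(t_{k+1}-t_k)\chi_{J_k}=M_0(p^1-p^0),$$

so all further inner steps vanish. The conditions on $\beta$ and $\tau_0$ exclude corrections. Step 4 subtracts from $w_k$, on $J_k$, its mean over $J_k$. This proves the claim for $k+1$.

The run is thus regular with $e_k=t_k=k^{-(1+o(1))k}$. With deflation and $\nu_k\ge k$, the bound (9) for blocks of length one would give $e_k\le k^{-\alpha k}$ eventually, for every $\alpha$.

## 4 Application to PDE-constrained optimal control

We apply the results to the model problem of [8, Section 4.2]. Let $\Omega$ be a bounded Lipschitz domain with a measurable subset $\Omega_{\rm obs}$, let $T>0$, and put $\mathcal Z:=L^2((0,T)\times\Omega_{\rm obs})$. The problem is

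$$\min_u\ \frac12\|y(u)-y_{\rm d}\|_{\mathcal Z}^2+\sum_{i=1}^n\Big(\frac{\lambda_i}2\|u_i\|_{L^2(0,T)}^2+\mu_i\|u_i\|_{L^1(0,T)}\Big)\quad\text{s.t.}\quad u_i^-\le u_i\le u_i^+. \tag{OCP}$$

The state solves $y_t-\Delta y=\sum_i\psi_i(x)u_i(t)$ with homogeneous Dirichlet conditions and $y(0)=y_0$. The data satisfy $\psi_i,y_0\in L^2(\Omega)$, $y_{\rm d}\in\mathcal Z$, $\lambda_i>0$, $\mu_i\ge0$, and $u_i^-\le u_i^+$ in $L^\infty(0,T)$.

Equip $U:=L^2(0,T)^n$ with the scalar product $\sum_i\lambda_i(u_i,v_i)_{L^2}$. Then (OCP) has the form (P) with $\gamma=1$ and $\hat f(u)=\frac12\|Su-z\|_{\mathcal Z}^2$, for suitable $S\in\mathcal L(U,\mathcal Z)$ and $z\in\mathcal Z$. We take $Q:=L^p(0,T)^n$ with $2<p\le\infty$.

The map $G$ acts pointwise, by soft shrinkage followed by projection onto the bounds. For each component and time, this is a piecewise affine function with slopes $0$ and $1$ and finitely many kinks. Let $\partial G(q)$ consist of the multiplications by measurable selections of its Clarke derivative.

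**Lemma 3** *Problem (OCP) satisfies Assumption 1, and $A\in\mathcal L(U,Q)$ has $a_j(A)=O(j^{-3/2-1/p})$.*

*Proof* Strong convexity gives a unique solution. We have $(S^*\zeta)_i(t)=\lambda_i^{-1}\int_\Omega\psi_iw(t)\,dx$, where $w$ solves the backward heat equation with zero final value and right side $\zeta$, extended by zero. The energy estimate $\|w_t\|_{L^2}\le\|\zeta\|_{\mathcal Z}$ shows that $S^*\in\mathcal L(\mathcal Z,H^1(0,T)^n)$. Hence $F:U\to Q$ is continuous and affine, with $A=S^*S$.

For $q=\bar q+h$, the remainder in (3) is bounded pointwise by $|h_i(t)|$. It vanishes where $|h_i(t)|$ is smaller than the positive distance from $\bar q_i(t)$ to the kinks other than $\bar q_i(t)$. The measure of the remaining set tends to zero with $\|h\|_Q$. Since $p>2$, Hölder's inequality gives semismoothness.

Every $M\in\partial G(q)$ extends to a self-adjoint operator on $U$ with $0\le M\le I$. As $A$ is positive semidefinite,

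$$(I+MA)^{-1}=I-M^{1/2}(I+M^{1/2}AM^{1/2})^{-1}M^{1/2}A$$

is uniformly bounded on $U$. With (2), this completes Assumption 1.

Let $\Pi_j$ be piecewise linear interpolation on $j$ equal subintervals. On each subinterval $J$ we have $|v-\Pi_jv|\le|J|^{1/2}\|v'\|_{L^2(J)}$. Therefore

$$\|v-\Pi_jv\|_{L^s}\le(T/j)^{1/2+1/s}\|v'\|_{L^2},\qquad2\le s\le\infty.$$

Taking $s=p$ gives $a_j(S^*:\mathcal Z\to Q)=O(j^{-1/2-1/p})$. Taking $s=2$ gives $a_j(S)=a_j(S^*:\mathcal Z\to U)=O(j^{-1})$. The claim follows from $a_{2j-1}(S^*S)\le a_j(S^*:\mathcal Z\to Q)\,a_j(S)$. ∎

**Theorem 3** *Let $2<p\le\infty$. Apply the restarted method to (OCP) with $\nu_k=k+1$ and with deflation on the blocks of Corollary 1, part 2). From every starting control, it either finds $\bar q$ in finitely many steps, or its last attempt converges q-superlinearly in $Q$ and*

$$\|G(\hat q_N)-\bar u\|_{L^p}\le\|\hat q_N-\bar q\|_{L^p}\le N^{-(3/2+1/p-o(1))N}.$$

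*Here $N$ is the total number of gradients, each costing one state solve and one adjoint solve.*

*Proof* The space $U$ is norming for $Q$, so Lemma 3 and Corollaries 1 and 2 apply. The first inequality holds because $G$ is pointwise nonexpansive. ∎

*Remark 3* By taking $p$ close to $2$, any exponent below $2$ is reached. No strict complementarity or other condition on the active sets is needed.

## 5 Conclusions

With finitely many corrections, the hybrid method converges locally q-superlinearly for every compact initial Hessian error. Under the additional hypotheses of Theorem 1, part 3), deflation gives the optimal worst-case exponent for polynomially decaying approximation numbers. In this regime, nonsmooth and nonconvex problems require, to leading order, no more gradients than the hardest convex quadratics.

The bounds are asymptotic and count gradients rather than linear algebra, and we have not tested the method numerically. Whether the factor three in Corollary 1 can be removed for exponential decay remains open.
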